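# Critical Width for Mode Connectivity of ReLU Neural Networks of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that minimizers of the training loss of a deep network are usually joined by paths of low loss. For arbitrary data and arbitrary minimizers, this has been proved only when the width is at least the sample size $n$. Deep networks fit $n$ labels with far fewer units per layer, and the known matching counterexamples have one hidden layer. It has therefore been unknown whether depth can take the place of width.

We prove that it cannot. For every width $H\ge128$ and every depth $L\ge2$, there is a sample of size $250H$ on which the squared loss has $(H!)^L$ global minimizers, any two of which are separated by a barrier arbitrarily close to the largest possible one. For large $H$, an open set of samples of size $O(H)$ also produces spurious valleys at every depth. Analogous statements hold for the logistic and hinge losses. Hence the width that guarantees a connected landscape is of order $n$, uniformly in the depth.

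## 1 Introduction

The training loss of a neural network is not convex, yet independently trained networks can usually be joined by a path along which the loss stays small [1, 2]. This phenomenon is called mode connectivity. It is often attributed to overparametrization and to the permutation symmetry of hidden units [3]. In mathematical terms, one asks whether the sublevel sets of the loss are connected, and whether they have spurious valleys, that is, components on which the loss stays away from its infimum [4, 5].

Both questions have been answered for wide networks. Nguyen [6] proved that a deep ReLU network has no such valleys if every hidden layer has at least $n$ units, and that its sublevel sets are connected if every hidden layer has at least $2n$ units. For one hidden layer, a width of order $n$ is also necessary, as shown in several settings in [5, 7, 8, 9]. Recent work on barriers and connectivity thresholds likewise treats one hidden layer [10, 11].

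For deep networks there is reason to expect a much smaller threshold. Two hidden layers of width $O(\sqrt n)$ fit any $n$ labels [12], and a constant width suffices at large depth [13]. A width of order $\sqrt n$ also connects solutions whose features satisfy genericity assumptions [14], and solutions that are stable under dropout are approximately connected [8]. Deep ReLU networks do have suboptimal local minima [15, 16], but these results do not show that a barrier surrounds them. As far as we know, it has been open whether width $\sqrt n$, or even constant width and large depth, guarantees connected sublevel sets.

Let $H_{\rm con}(n,L)$ be the width from which all sublevel sets of a network with $L$ hidden layers are connected, for every sample of size $n$. Let $H_{\rm val}(n,L)$ be the width from which there are no spurious valleys. In this paper we prove that
$$
\frac n{252}\le H_{\rm val}(n,L)\le H_{\rm con}(n,L)\le 3n
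$$
for all large even $n$ and all $L\ge2$. The lower bound is the new part. It holds however far the number of parameters exceeds $n$. Moreover, the barriers do not shrink with the depth or the width: a path that crosses one must become almost as bad as the zero predictor.

The proof constructs a network that is locally determined, up to rescaling, by $125H$ of its zeros, although it has about $H^2L$ parameters. Collinear data points were used to force the breaklines of a shallow network in [17], and the recovery of deep networks from their breaklines or from finite samples is studied in [18, 19, 20]. Our new step is to let the same few points constrain all layers at once. We arrange that the violations in different layers enter the output with the same sign, so they cannot cancel.

The paper has seven sections. Section 2 fixes the framework, and Section 3 describes the network and states the main theorem. The lemmas are proved in Section 4 and the theorem in Section 5. Sections 6 and 7 contain the discussion and the conclusion.

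## 2 Framework of Loss Landscape

Let $(x_i,y_i)$, $i=1,\dots,n$, be a sample with labels $y_i\in\{-1,1\}$. Let $\varphi:\mathbb R\to[0,\infty)$ be a convex function with
$$
\varphi(0)=1,\qquad \inf_{t>0}\varphi(t)=0 .
$$
Examples are the squared loss $(1-t)^2$, the hinge loss $\max(1-t,0)$ and the logistic loss $\log_2(1+e^{-t})$. By convexity, $\varphi(t)\ge1$ for $t\le0$, and $\varphi(t)\to\infty$ as $t\to-\infty$.

The training loss of a network $f_\theta$ and its sublevel sets are
$$
E(\theta)=\frac1n\sum_{i=1}^n\varphi\big(y_if_\theta(x_i)\big),\qquad
\Omega(\lambda)=\{\theta:E(\theta)\le\lambda\}.
$$
The number $y_if_\theta(x_i)$ is the *margin* of the $i$th point. A *spurious valley* is a connected component of some $\Omega(\lambda)$ on which the infimum of $E$ is larger than its global infimum.

Any two parameters $\theta,\theta'$ are joined by a path on which
$$
E\le\max\{1,E(\theta),E(\theta')\}. \tag{1}
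$$
To see this, shrink the output layer to zero, move the hidden layers, and expand the new output layer. Thus the level $1$ is the highest possible barrier between two good solutions.

Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $n,\ H,\ L$ | sample size, width, number of hidden layers |
| $E,\ \Omega(\lambda)$ | training loss, sublevel set |
| $z^{(\ell)},\ h^{(\ell)}$ | preactivation and output of layer $\ell$ |
| $\theta^*,\ f^*$ | reference parameter and its function |
| $\theta[c,s]$ | rescaling of $\theta$ |
| $\mathbf 1,\ \mathbf 1_S,\ e_k$ | all-ones vector, indicator of $S$, unit vector |

*Table 1: Notation.*

## 3 Deep Neural Network

### 3.1 Model and its symmetries

Let $\sigma(t)=\max(t,0)$ act on each coordinate. A network with $L$ hidden layers of width $H$ is defined by $h^{(0)}=x$ and
$$
z^{(\ell)}=w^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad
h^{(\ell)}=\sigma(z^{(\ell)}),\qquad
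f_\theta(x)=\langle v,h^{(L)}\rangle+v_0 .
$$
In the lower bound the input dimension is $H$.

A list $\pi$ of $L$ permutations acts on $\theta$ by relabeling the hidden units, and it preserves $f_\theta$.

For positive numbers $c_{\ell,k}$ and $s$, with $c_{0,k}=1$, the *rescaling* $\theta[c,s]$ has the entries
$$
\frac{c_{\ell,k}}{c_{\ell-1,j}}\,w^{(\ell)}_{kj},\qquad
c_{\ell,k}\,b^{(\ell)}_k,\qquad
\frac{s}{c_{L,k}}\,v_k,\qquad s\,v_0 .
$$
It multiplies $z_k^{(\ell)}$ by $c_{\ell,k}$ and $f_\theta$ by $s$.

### 3.2 Reference network

Let $H\ge128$ and $L\ge2$. Every integer larger than $119$ is a sum of nines and sixteens, so we can partition $\{1,\dots,H\}$ into *blocks* of size $9$ or $16$. Put $A_m=\frac2m\mathbf 1\mathbf 1^T-I\in\mathbb R^{m\times m}$. Let $Q$ be the block diagonal matrix that equals $A_m\otimes A_m$ on each block of size $m^2$. It has the following properties.

- $Q=Q^T$, $Q^2=I$, and $Q\mathbf 1_B=\mathbf 1_B$ for each block $B$.
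- All entries lie in $(-\frac12,\frac12)$, and the diagonal entries are positive.
- Each row has at least two negative entries, and each block has a permutation $\kappa$ with $Q_{k,\kappa(k)}<0$.

Indeed, the entries in a block are $\frac19,-\frac29,\frac49$ for $m=3$ and $\pm\frac14$ for $m=4$. The entry indexed by $(i,i')$ and $(j,j')$ is negative when exactly one of $i=j$ and $i'=j'$ holds. Hence $\kappa(i,i')=(i+1 \bmod m,\ i')$ has the stated property.

The *reference parameter* $\theta^*$ is
$$
\begin{aligned}
&w^{(1)}=Q^{L-2},\qquad w^{(\ell)}=Q\quad(2\le\ell\le L-1),\qquad b^{(\ell)}=0\quad(\ell\le L-1),\\
&w^{(L)}=-I,\qquad b^{(L)}=4\cdot\mathbf 1,\qquad v=-\mathbf 1,\qquad v_0=3H .
\end{aligned}
$$
We write $f^*=f_{\theta^*}$. The first $L-1$ layers act on each block separately and are positively homogeneous. On the cone $P=\{x:x\ge0,\ Qx\ge0\}$ they are linear, and
$$
z^{(\ell)}=h^{(\ell)}=Q^{L-1-\ell}x\quad(1\le\ell\le L-1),\qquad
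f^*(x)=\sum_k\min(x_k,4)-H . \tag{2}
$$

To remove the rescalings, let $M$ be the affine space of parameters whose diagonal weights $w^{(\ell)}_{kk}$ and first output weight $v_1$ equal those of $\theta^*$. Let $O$ be the open set on which these entries have the same strict signs as in $\theta^*$. Every $\theta\in O$ is uniquely of the form $\nu[c,s]$ with $\nu\in M$, where
$$
c_{\ell,k}/c_{\ell-1,k}=w^{(\ell)}_{kk}/w^{*(\ell)}_{kk},\qquad s=-v_1c_{L,1}. \tag{3}
$$
The triple $(\nu,c,s)$ depends continuously on $\theta\in O$.

### 3.3 Main Theorem

Inputs in $\mathbb R^H$ are in *general position* if any $H+1$ of them are affinely independent.

**Theorem 3.1 (Main Theorem).** Let $H\ge128$, $L\ge2$, $p\ge125H$ and $q\ge0$ be integers. Put $n=2(p+q)$ and $\alpha=q/(p+q)$, and let $0<\varepsilon<(1-\alpha)/2$. Fix $n/2$ labels of each sign. There is a nonempty open set $\mathcal X\subset(\mathbb R^H)^n$ of samples, and for each of them a set $K\subset\Omega(1-\varepsilon)$, with the following properties.

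1. $K$ is closed and relatively open in $\Omega(1-\varepsilon)$. Its $(H!)^L$ images $\pi K$ are pairwise disjoint.
2. $\alpha\le\inf_KE<\alpha+\varepsilon$.
3. If $q=0$, then $\inf_KE=0$ for some sample in $\mathcal X$.
4. Suppose that $n\le(H-2)L$, or that $n\le H^2/2$ and the inputs are in general position. Then the infimum of $E$ outside $\bigcup_\pi\pi K$ is $0$.

The infima in 3 and 4 are attained if $\varphi$ has a zero.

By statement 1, every path that leaves a set $\pi K$ reaches a loss larger than $1-\varepsilon$. By (1), this is optimal up to $\varepsilon$.

For $q=0$ and $n=250H$, the squared loss therefore has $(H!)^L$ global minimizers that are separated from each other by such barriers. If $L\ge254$, statement 4 gives a further minimizer that is separated from all of them, so connectivity also fails modulo permutations. For $q>0$, statements 2 and 4 give spurious valleys whose floor is about $\alpha$.

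Let $H_{\rm con}(n,L)$ be the least integer such that all sublevel sets are connected for every width $H\ge H_{\rm con}(n,L)$, every input dimension and every sample of size $n$. Define $H_{\rm val}(n,L)$ in the same way by the absence of spurious valleys.

**Corollary 3.2.** For every even $n\ge2^{17}$ and every $L\ge2$,
$$
n/252\le H_{\rm val}(n,L)\le H_{\rm con}(n,L)\le3n .
$$

## 4 Lemmas

Lemmas 4.1 to 4.6 show that a few zeros determine $\theta^*$ locally. Lemmas 4.7 and 4.8 are known facts, which we prove in the form needed here.

A *pattern* $D$ is a list of diagonal matrices $D^{(1)},\dots,D^{(L)}$ with entries in $\{0,1\}$. An input has the *strict pattern* $D$ if its preactivations are positive where $D$ is $1$ and negative where $D$ is $0$. Replacing $\sigma$ by $D^{(\ell)}$ in each layer gives an affine function $f^D_\theta$. Its backward vectors are
$$
g^{(L)}=v,\qquad g^{(\ell-1)}=(w^{(\ell)})^TD^{(\ell)}g^{(\ell)},
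$$
and $g^{(0)}$ is its gradient.

For an input $a$, let $Z(a)$ be the set of units $(\ell,k)$ whose preactivation at $a$ is zero under $\theta^*$. The patterns $D^+(a)$ and $D^-(a)$ follow the signs of these preactivations outside $Z(a)$. On $Z(a)$ they equal $1$ and $0$, respectively.

**Lemma 4.1.** Let $D$ be $D^+(a)$ or $D^-(a)$. Assume that, under $\theta^*$, the inputs $a+u$ and $a+2u$ have the strict pattern $D$, and that the numbers $g_k^{(\ell)}$, $(\ell,k)\in Z(a)$, are all positive or all negative. Let $\theta$ be sufficiently close to $\theta^*$ and satisfy
$$
f_\theta(a)-2f_\theta(a+u)+f_\theta(a+2u)=0 .
$$
Then, under $\theta$, the preactivations at $a$ of all units in $Z(a)$ are nonnegative if $D=D^+(a)$, and nonpositive if $D=D^-(a)$.

*Proof.* By continuity, $a+u$ and $a+2u$ keep the strict pattern $D$, so $f_\theta=f_\theta^D$ at these two points. Since $f^D_\theta$ is affine, the hypothesis gives $f_\theta(a)=f_\theta^D(a)$.

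Evaluate both networks at $a$ under $\theta$. Let $\Delta^{(\ell)}$ be the difference of their outputs in layer $\ell$, and put
$$
\xi^{(\ell)}=\sigma(z^{(\ell)})-D^{(\ell)}z^{(\ell)},
$$
where $z^{(\ell)}$ is the preactivation of the ReLU network. Then $\Delta^{(0)}=0$ and $\Delta^{(\ell)}=\xi^{(\ell)}+D^{(\ell)}w^{(\ell)}\Delta^{(\ell-1)}$. Taking the inner product with $g^{(\ell)}$ and summing over $\ell$, we obtain
$$
0=f_\theta(a)-f^D_\theta(a)=\sum_{\ell=1}^L\langle g^{(\ell)},\xi^{(\ell)}\rangle . \tag{4}
$$
The entry $\xi_k^{(\ell)}$ equals $\sigma(-z_k^{(\ell)})$ where $D$ is $1$, and $\sigma(z_k^{(\ell)})$ where $D$ is $0$. It is thus nonnegative, and by continuity it vanishes outside $Z(a)$. The coefficients on $Z(a)$ keep their common strict sign. Hence (4) forces $\xi^{(\ell)}=0$ for all $\ell$. ∎

Let $k,j$ lie in a block $B$ and assume that $\rho=-Q_{jk}>0$. The *ridge* $R(k,j)$ is the set of $x\in\mathbb R^B$ such that $x_k=(Qx)_j=0$ and all other entries of $x$ and $Qx$ are positive. It is a relatively open cone in a subspace of dimension $|B|-2$. We call a vector *moderate* if its entries are less than $2$ and their mean is larger than $\frac12$.

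**Lemma 4.2.** Every ridge contains a moderate vector.

*Proof.* Put $a=\mathbf 1-(e_k+Qe_j)/(1-\rho)$. Then $a_k=0$. For $i\ne k$ we have $a_i=1-Q_{ij}/(1-\rho)\in(0,2)$, because $|Q_{ij}|<\frac12<1-\rho$. The vector $Qa$ has the same form with $k$ and $j$ exchanged, so $a\in R(k,j)$. The mean of $a$ is $1-2/((1-\rho)|B|)>\frac59$. ∎

The next lemma is the reason why the sample size need not grow with the depth. A point just outside a ridge is clipped in every layer, and each clipping affects the output with the same sign.

**Lemma 4.3.** Let $a\in R(k,j)$, and consider the block $B$ in the layers $1\le\ell\le L-1$ of $\theta^*$. Put $k_\ell=k$ if $L-1-\ell$ is even, and $k_\ell=j$ otherwise. For all small $t>0$ the following hold.

1. At $a+t\mathbf 1$, all preactivations are positive.
2. At $a-t\mathbf 1$, the preactivation of the unit $(\ell,k_\ell)$ is negative for each $\ell$, and all others are positive.
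3. If $g^{(L-1)}=\mathbf 1$ on $B$, then $g^{(\ell)}_{k_\ell}>0$ for each $\ell$, for both of these patterns.

*Proof.* Statement 1 follows from (2) and $Q\mathbf 1=\mathbf 1$. For this pattern $g^{(\ell)}=\mathbf 1$ in every layer.

At $a$, the only zero preactivation in layer $\ell$ is that of $k_\ell$. The others therefore stay positive at $a-t\mathbf 1$. At this input put $r_\ell=-z^{(\ell)}_{k_\ell}$. Whenever $r_\ell>0$ we have $h^{(\ell)}=z^{(\ell)}+r_\ell e_{k_\ell}$. The first two layers give $r_1=t$ and $r_2=(1+\rho)t$. For $2\le\ell\le L-2$, the identity $Q^2=I$ gives
$$
z^{(\ell+1)}=h^{(\ell-1)}+r_\ell\,Qe_{k_\ell}.
$$
By induction, $h^{(\ell-1)}$ vanishes in the coordinate $k_{\ell-1}=k_{\ell+1}$. Hence
$$
r_{\ell+1}=\rho\, r_\ell>0, \tag{5}
$$
which proves statement 2.

For the second pattern put $\gamma_\ell=g^{(\ell)}_{k_\ell}$. Then $g^{(\ell-1)}=Q(g^{(\ell)}-\gamma_\ell e_{k_\ell})$ for $2\le\ell\le L-1$. Thus $\gamma_{L-1}=1$ and $\gamma_{L-2}=1+\rho$. For $3\le\ell\le L-1$,
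$$
g^{(\ell-2)}=\big(g^{(\ell)}-\gamma_\ell e_{k_\ell}\big)-\gamma_{\ell-1}Qe_{k_{\ell-1}} .
$$
The coordinate $k_{\ell-2}=k_\ell$ of this equation reads $\gamma_{\ell-2}=\rho\,\gamma_{\ell-1}$. Hence all $\gamma_\ell$ are positive. ∎

**Definition (Center).** A *center* is a zero $a\in\mathbb R^H$ of $f^*$ of one of the following two kinds.

- First kind: each block of $a$ either lies in a ridge and has all entries less than $4$, or has all entries equal to $5$.
- Second kind: $a$ lies in the interior of $P$.

All centers belong to $P$.

**Lemma 4.4.** Let $a$ be a center and let $D$ be $D^+(a)$ or $D^-(a)$. Under $\theta^*$, the numbers $g_k^{(\ell)}$, $(\ell,k)\in Z(a)$, have a common strict sign, and $g^{(0)}\ne0$. Moreover, there is a vector $u$ such that, for all small $t>0$, the input $a+tu$ has the strict pattern $D$ and $f^*(a+tu)=0$.

*Proof.* Let $a$ be of the first kind. Then $Z(a)$ consists of the units $(\ell,k_\ell)$ of the ridge blocks. The vector $g^{(L-1)}$ equals $1$ on the ridge blocks and $0$ elsewhere, so Lemma 4.3 gives the common sign.

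Let $\bar a$ equal $a$ on the ridge blocks and $0$ elsewhere. There is at least one ridge block, because $f^*(a)=0$. By homogeneity, $f^D_{\theta^*}(a+t\bar a)=t\sum_k\bar a_k$, so $\langle g^{(0)},\bar a\rangle>0$. For $D=D^\pm(a)$, put $u=\pm\mathbf 1+\beta\bar a$, where $\beta$ is chosen so that $\langle g^{(0)},u\rangle=0$.

On each ridge block, $a+tu$ is a positive multiple of $a\pm t'\mathbf 1$ with $t'=t/(1+\beta t)$. By Lemma 4.3 and continuity, $a+tu$ has the strict pattern $D$. Hence $f^*(a+tu)=f^D_{\theta^*}(a+tu)=0$.

Now let $a$ be of the second kind. Then (2) holds near $a$, and $Z(a)$ consists of the units $(L,k)$ with $k\in S=\{k:a_k=4\}$. Their backward coefficients all equal $-1$. Since $f^*(a)=0$, there is an index $i$ with $a_i<4$, and $g^{(0)}_i=1$. Take $u=|S|e_i-\mathbf 1_S$ for $D^+(a)$, and $u=\mathbf 1_S$ for $D^-(a)$. ∎

**Lemma 4.5.** There is a set $\mathcal C$ of at most $24H+64$ centers, independent of $L$, with the following properties. For every $k$, each of the hyperplanes
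$$
\{x_k=0\},\qquad\{(Qx)_k=0\},\qquad\{x_k=4\}
$$
is affinely spanned by the members of $\mathcal C$ that it contains. The members with all entries at most $4$ affinely span $\Sigma=\{x:\sum_kx_k=H\}$.

*Proof.* We first choose centers of the first kind, in $16$ rounds. In each round we select one index $k$ in every block $B$ and put $j=\kappa(k)$. We do this so that every index is selected in some round. Then every index also occurs as $j$ in some round.

Fix a round. In each block choose a moderate $a_B\in R(k,j)$, and a set $V_B$ of $|B|$ moderate vectors as follows.

- Take $|B|-2$ vectors in $R(k,j)$ whose differences from $a_B$ span $\{x_k=(Qx)_j=0\}$.
- Take one vector in a ridge $R(k,j')$ with $j'\ne j$.
- Take one vector in a ridge $R(k',j)$ with $k'\ne k$.

This is possible by Lemma 4.2, because moderateness is an open condition and each row of $Q$ has two negative entries. The differences from $a_B$ form a basis of $\mathbb R^B$. Without the last one they span $\{x_k=0\}$, and without the preceding one they span $\{(Qx)_j=0\}$.

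Take $a=(a_B)_B$ and the $H$ vectors obtained by replacing one block $a_B$ by a member of $V_B$. Scale each of these $H+1$ vectors so that it lies in $\Sigma$. The scale factors are less than $2$, so the results are centers with all entries less than $4$.

Choose also two distinct blocks. For each such block $B_0$, set the entries of $a$ in $B_0$ to $5$, and scale the other entries so that their sum is $H-4|B_0|>0$. The factor is again less than $2$. This gives two centers outside $\Sigma$.

Let $F\subset\mathbb R^H$ be the hyperplane $\{x_k=0\}$ or $\{(Qx)_j=0\}$ belonging to a block $B$ in this round. Among the first $H+1$ centers, those in $F$ span $F$ linearly, by the choice of the sets $V_B$. Their affine hull is therefore $F\cap\Sigma$. One of the last two centers has $B_0\ne B$ and lies in $F\setminus\Sigma$. Hence $F$ is affinely spanned.

We next choose centers of the second kind. Partition the blocks into groups by adding blocks to a group until it has at least $H/8$ coordinates, allowing the last group to be smaller. There are at most $8$ groups, and each group $G$ satisfies $|G|<H/8+16\le H/4$.

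Let $a$ equal $4$ on $G$ and $(H-4|G|)/(H-|G|)\in(0,1)$ elsewhere. Then $Qa=a>0$ and $a\in\Sigma$. Fix $i_0\notin G$, two distinct indices $i_1,i_2\in G$, and a small $t>0$. The $H+2$ points
$$
a,\qquad a+t(e_{i_0}-e_i)\quad(i\ne i_0),\qquad a+te_{i_1},\qquad a+te_{i_2}
$$
are centers. The first $H$ of them have entries at most $4$ and affinely span $\Sigma$. For $k\in G$, the vectors $e_{i_0}-e_i$ with $i\ne i_0,k$, together with one of $e_{i_1},e_{i_2}$, span $\{x_k=0\}$. Hence $\{x_k=4\}$ is affinely spanned.

The total number of centers is at most $16(H+3)+8(H+2)=24H+64$. ∎

**Definition (Anchor).** For each $a\in\mathcal C$ and each of its two patterns, take $u$ from Lemma 4.4 and a small $t>0$. The *anchors* are all the points $a$, $a+tu$, $a+2tu$ so obtained, together with the point $\mathbf 1$.

There are at most $5(24H+64)+1\le125H$ anchors, and $f^*$ vanishes at all of them. By Lemma 4.4 and (2), every neighborhood of an anchor contains a zero near which $f^*$ is affine and nonconstant.

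**Lemma 4.6.** If $\nu\in M$ is sufficiently close to $\theta^*$ and $f_\nu$ vanishes at all anchors, then $\nu=\theta^*$.

*Proof.* Apply Lemma 4.1 to both patterns of each center. Under $\nu$ we obtain
$$
z_k^{(\ell)}(a)=0\qquad\text{for all }a\in\mathcal C\text{ and }(\ell,k)\in Z(a). \tag{6}
$$

Assume that the layers below $\ell$ agree with those of $\theta^*$. By (2), $h^{(\ell-1)}(a)=Ta$ for all $a\in\mathcal C$, where $T$ is $I$ or $Q$. Consider the affine function
$$
x\mapsto\big(w^{(\ell)}Tx+b^{(\ell)}\big)_k .
$$
Under $\theta^*$ it equals $x_k$, $(Qx)_k$ or $4-x_k$. By (6) and Lemma 4.5, under $\nu$ it vanishes on the same hyperplane. Since $T$ is invertible, the weights and bias of this unit are a common multiple of those in $\theta^*$. The diagonal weights agree and are nonzero, so the multiple is $1$. By induction all hidden layers agree.

On the centers with entries at most $4$ we now have $f_\nu(x)=\langle v,4\cdot\mathbf 1-x\rangle+v_0$. This affine function vanishes on $\Sigma$ by Lemma 4.5. Hence $(v,v_0)$ is a multiple of $(-\mathbf 1,3H)$, and $v_1=-1$ completes the proof. ∎

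In the next lemma, the first construction keeps carrier units in the linear range by positive biases that are subtracted afterwards, as in [21, 22]. The second is Baum's construction [23] in its ReLU form [24].

**Lemma 4.7.** Suppose that the inputs are distinct and $n\le(H-2)L$. Alternatively, suppose that the inputs are in general position in $\mathbb R^H$, half of the labels are positive, $H\ge128$ and $H<n\le H^2/2$. Then some network satisfies $f_\theta(x_i)=y_i$ for all $i$ and has a hidden unit whose incoming weights are all zero.

*Proof.* In the first case, choose a linear form $\tau$ whose values on the inputs are distinct, say $\tau_1<\dots<\tau_n$, and take $\tau_0<\tau_1$. Solving a triangular system gives a function $\sum_{i=1}^n\beta_i\sigma(\tau(x)-\tau_{i-1})$ that fits the labels.

In each layer, $H-2$ units compute terms of this sum, one unit carries $\tau(x)$, and one carries the sum of the earlier terms. The two carriers are shifted by constants that make them positive on the sample, and the next layer subtracts these constants. The second carrier is not needed in the first layer, so its weights there can be zero.

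In the second case, divide the positive points into $\lceil n/(2H)\rceil$ groups of at most $H$ points. For each group, general position gives an affine function $A$ that vanishes on the group and satisfies $|A|\ge1$ at all other inputs. On the sample, $\sigma(A+1)-2\sigma(A)+\sigma(A-1)$ is the indicator of the group.

This uses at most $3H/4+3<H$ units of the first layer. One unit in each later layer carries the sum of the indicators, and the output layer maps $0,1$ to $-1,1$. ∎

The last lemma is a weaker form of Nguyen's theorem [6]. Its proof switches between disjoint subnetworks, as in [6, 8].

**Lemma 4.8.** If $H\ge3n$, every sublevel set is path connected, for any input dimension.

*Proof.* Let $\theta,\theta'\in\Omega(\lambda)$. In each layer of $\theta$, choose a set $I_\ell$ of $n$ units whose output vectors on the sample span those of the whole layer. Move the outgoing weights of the layer along a straight line to weights that read only $I_\ell$ and act in the same way on the sample. No preactivation on the sample changes. Do the same for $\theta'$, with sets $I'_\ell$.

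Choose a set $J_\ell$ of $n$ units disjoint from $I_\ell\cup I'_\ell$. In either network, move the incoming weights and biases of the units in the $J_\ell$ until they form a copy of the subnetwork of $\theta'$ on the $I'_\ell$. This does not change the output. Then move the output layer linearly until it reads only this copy. By convexity the loss stays at most $\lambda$.

The two resulting parameters differ only in units that do not affect the output, and a straight line joins them. ∎

## 5 Proof of Main Theorem

We place pairs of nearby points with opposite labels at the anchors. To beat the zero predictor, a network must have a very large output scale. At that scale, any deviation of its zero set from an anchor is very expensive.

*Proof of Theorem 3.1.*

**Choice of constants.** For each hidden unit $(\ell,k)$ there is a *test input* at which, under $\theta^*$, this unit has a negative preactivation and all other units of layer $\ell$ have positive ones. For $\ell<L$, use Lemma 4.3 in the block of $k$, with a ridge such that $k_\ell=k$, and set the other coordinates to $1$. For $\ell=L$, use $(4-t)\mathbf 1+2te_k$ with a small $t>0$.

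Choose $0<\eta\le\frac12$ and $r_0>0$ so that the compact ball $U=\{\nu\in M:\|\nu-\theta^*\|\le\eta\}$ has the following properties.

- (a) $\theta^*$ is the only member of $U$ whose function vanishes at all anchors.
- (b) The signs that define the test inputs persist for all $\nu\in U$.
- (c) For all $\nu\in U$, the function $f_\nu$ is affine within distance $r_0$ of $\mathbf 1$, and its gradient there has positive entries.

Property (a) is Lemma 4.6. Properties (b) and (c) follow by continuity, since all preactivations at $\mathbf 1$ are positive under $\theta^*$ and $\nabla f^*(\mathbf 1)=\mathbf 1$.

By (a) and compactness, there is $\mu>0$ such that each $\nu\in U$ with $\|\nu-\theta^*\|=\eta$ satisfies $|f_\nu(a)|\ge2\mu$ at some anchor $a$. Let $\Lambda$ be a common Lipschitz constant of the functions $f_\nu$, $\nu\in U$. Choose $t_1,t_2>0$ such that
$$
\varphi(t)>1-\varepsilon\quad(|t|\le t_1),\qquad \varphi(t)>n\quad(t\le-t_2),
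$$
and put
$$
r=\min\Big\{r_0,\ \frac\mu\Lambda,\ \frac{\mu t_1}{\Lambda t_2}\Big\}.
$$

**The samples.** Arrange the inputs in pairs $x_i^+,x_i^-$ with labels $+1,-1$, for $1\le i\le p+q$. Assign an anchor $a_i$ to each pair so that every anchor occurs for some $i\le p$, and $a_i=\mathbf 1$ for $i>p$. Let $\mathcal X$ be the set of samples with distinct inputs that satisfy the following open conditions.

- (S1) $\|x_i^\pm-a_i\|<r$ for all $i$.
- (S2) For $i>p$, every coordinate of $x_i^+$ is smaller than that of $x_i^-$.
- (S3) $E(\theta^*[1,s])<\alpha+\varepsilon$ for some $s>0$.

We show that $\mathcal X$ is nonempty. Within distance less than $r$ of each anchor there is a zero near which $f^*$ is affine and nonconstant. Hence, for a small $\delta>0$, we can choose distinct points satisfying (S1) and
$$
f^*(x_i^\pm)=\pm\delta\qquad(i\le p). \tag{7}
$$
Take $t_0>0$ with $\varphi(t_0)<\varepsilon$, and put $s=t_0/\delta$. For $i>p$ put $x_i^\pm=(1\mp\delta_i)\mathbf 1$ with distinct $\delta_i>0$. As the $\delta_i$ tend to zero, $E(\theta^*[1,s])$ tends to $(1-\alpha)\varphi(t_0)+\alpha<\alpha+\varepsilon$. Thus all conditions hold for small $\delta_i$.

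Now fix a sample in $\mathcal X$ and define
$$
K=\{\nu[c,s]:\nu\in U,\ c>0,\ s>0\}\cap\Omega(1-\varepsilon).
$$

**Statement 1.** Let $\theta=\nu[c,s]\in K$. By (S1), $|f_\theta(x_i^+)-f_\theta(x_i^-)|\le2s\Lambda r$ for each pair. The mean margin therefore has absolute value at most $s\Lambda r$. Since $E(\theta)\le1-\varepsilon$, Jensen's inequality and the choice of $t_1$ give
$$
s>\frac{t_1}{\Lambda r}\ge\frac{t_2}{\mu}. \tag{8}
$$

Suppose that $\|\nu-\theta^*\|=\eta$. Then $|f_\nu(a_i)|\ge2\mu$ for some $i$. The values $f_\nu(x_i^+)$ and $f_\nu(x_i^-)$ have the same sign and absolute value at least $\mu$. One of these two points thus has a margin at most $-s\mu<-t_2$. This gives $E(\theta)>1$, a contradiction.

Consequently $K$ is the intersection of $\Omega(1-\varepsilon)$ with the open set $\{\theta\in O:\|\nu(\theta)-\theta^*\|<\eta\}$. So $K$ is relatively open.

To prove that $K$ is closed, take a convergent sequence in $K$. For each $k$, consider the $L+1$ positive ratios
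$$
\frac{c_{1,k}}{c_{0,k}},\quad\dots,\quad\frac{c_{L,k}}{c_{L-1,k}},\quad\frac{s}{c_{L,k}}. \tag{9}
$$
They are bounded above along the sequence. For the first $L$ ratios this follows from (3). For the last one it holds because the output weights of every $\nu\in U$ have absolute value at least $\frac12$. The product of the ratios is $s$, which is bounded below by (8), so each ratio is also bounded away from zero. Hence the limit lies in $O$, and by the continuity of $\nu(\cdot)$ and $E$ it lies in $K$.

Finally, suppose that $\theta$ and $\pi\theta$ both lie in $K$. At the test input of $(\ell,k)$, the only negative unit in layer $\ell$ is $k$ for both parameters, by (b). Hence $\pi$ fixes every unit. The sets $\pi K$ are therefore pairwise disjoint.

**Statement 2.** Since $\alpha+\varepsilon<1-\varepsilon$, the parameter in (S3) lies in $K$. This gives the upper bound.

For $\theta\in K$ and $i>p$, conditions (c) and (S2) give $f_\theta(x_i^+)<f_\theta(x_i^-)$. The mean margin of this pair is negative, so by convexity its mean loss is at least $1$. These pairs form a fraction $\alpha$ of the sample, and hence $E(\theta)\ge\alpha$.

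**Statement 3.** For $q=0$ and the sample (7), we have $E(\theta^*[1,t/\delta])=\varphi(t)$ for all $t>0$. This parameter lies in $K$ whenever $\varphi(t)\le1-\varepsilon$.

**Statement 4.** Multiply the output layer of the network in Lemma 4.7 by $t>0$. Its loss is then $\varphi(t)$. It lies in no set $\pi K$, because every hidden unit of a member of $\pi K$ has a nonzero incoming weight.

A zero of $\varphi$ is necessarily positive, so the infima in statements 3 and 4 are attained if there is one. ∎

*Proof of Corollary 3.2.* A nonempty sublevel set has the same infimum as the whole loss, so $H_{\rm val}\le H_{\rm con}$. Lemma 4.8 gives $H_{\rm con}\le3n$.

For the lower bound put $H=\lfloor n/252\rfloor\ge520$, $p=125H$ and $q=n/2-p>0$. Then $n<252(H+1)\le H^2/2$. The open set $\mathcal X$ contains a sample in general position. For this sample, statements 1, 2 and 4 show that every component of $K$ is a spurious valley. Hence $H_{\rm val}\ge H+1>n/252$. ∎

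## 6 Discussion

We comment on the role of close pairs, on the effect of spare units, and on the cases that remain open.

### 6.1 Inputs Independent of Depth

Firstly, the distance $r$ in the proof depends on the depth and may be very small. Close pairs serve to make the barrier high. With real targets, they are not needed for disconnectedness.

**Proposition 6.1.** For $H\ge128$ there is a set of at most $125H$ inputs, depending only on $H$, with the following property. For every $L\ge2$ and the targets $y=f^*(x)\in[-H,3H]$, the orbit $\{\theta^*[c,1]:c>0\}$ and each of its $(H!)^L$ permuted images is a connected component of the set of exact interpolants.

*Proof.* Take the inputs $a+mt\mathbf 1$ with $a\in\mathcal C$ and $m=-2,\dots,2$. In Lemma 4.3, equation (5) gives $\sum_\ell r_\ell\le4t$. Since $Q$ is orthogonal and fixes $\mathbf 1$, induction over the layers shows that each preactivation at $a\pm t\mathbf 1$ is within $5t$ of its value at $a$. The nonzero values at $a$ are entries of $a$, $Qa$ or $4\cdot\mathbf 1-a$. Hence one small $t$ works for all $L$: the two points on one side of $a$ have the strict pattern $D^+(a)$, and the two on the other side have $D^-(a)$.

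Suppose that $\nu[c,s]$ interpolates, with $\nu\in M$ close to $\theta^*$. Then $f_\nu=f^*/s$ on the inputs. Thus $f_\nu$ vanishes on $\mathcal C$, and the second differences in Lemma 4.1 vanish. This gives (6), and the proof of Lemma 4.6 gives $\nu=\theta^*$. Since $f^*(a+t\mathbf 1)>0$, we also have $s=1$.

The orbit is therefore relatively open among the interpolants. It is connected, and it is closed by the argument following (9). Permutations preserve these properties, and the test inputs show that the images are distinct. ∎

### 6.2 Effect of Spare Units

Secondly, the construction occupies the whole width, and some such feature is unavoidable. Suppose that $L\ge n$, that the inputs are distinct, and that a network has three unused units in each layer. By the first case of Lemma 4.7, an interpolant can be built on these units without changing the output. Moving the output layer linearly then reaches an arbitrarily small loss without exceeding the initial one.

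Depth thus helps as soon as a few units per layer are free. The main theorem shows that no amount of depth guarantees that they can be freed at low loss. Assumptions on the solutions, such as those in [8, 14], cannot be replaced by a count of parameters.

### 6.3 Remaining Cases

Thirdly, our theorem concerns the worst case, as do the guarantees for wide networks that it complements. It holds on an open set of samples, but it does not say that such samples are typical or that gradient descent enters $K$. The construction uses an input dimension equal to the width, and the critical width for a fixed input dimension remains open. We have not tried to optimize the constant $252$.

## 7 Conclusion

We determined the order of the width that guarantees connected sublevel sets, and the absence of spurious valleys, in ReLU networks of arbitrary depth. It is linear in the sample size, with constants that do not depend on the depth. Below this order, global minimizers can be separated by barriers of nearly maximal height, however many layers the network has.
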